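# The Price of Indexing in Minimizing Functions of Age of Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ sources that share a wireless link, each with a non-negative, non-decreasing cost of its Age of Information. An index policy scores each source by a non-decreasing function of its own age and serves the highest score, with ties broken in a fixed order. We ask how much the *best* index policy can lose when its indices are tuned to the whole system. For reliable channels, we prove that its worst-case ratio to the optimal cost is finite if and only if $N\le 4$. Exact optimality already fails for three sources with linear costs, which corrects a result of Tripathi and Modiano. For two reliable channels and one unreliable channel, we construct rapidly growing cost functions for which the optimal cost is finite while every index policy has infinite cost. Unbounded ratios also occur when monitoring sufficiently unstable scalar linear systems.

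## I. Introduction

Remote estimation and control need recent measurements from sensors that cannot all transmit at once. Age of Information (AoI) measures how old the latest delivered measurement is [2]. The resulting error is often a nonlinear function of age, so a scheduler should be able to handle general costs.

The usual schedulers for this problem are index policies, especially Whittle's [3], which has performance guarantees for linear costs [4]. Tripathi and Modiano [1] derived the Whittle index for general non-decreasing costs and showed that it is optimal for two sources with reliable channels. To explain its good performance more broadly, they considered the class of all index policies. They state that this class contains an optimal policy for three reliable sources, and expect the same in general. They propose this structure as a route to a constant-factor guarantee for Whittle's policy. Later, Chen et al. [5] proved that a switching curve is optimal for two sensors with lossy channels and a discounted estimation cost.

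In other restless bandit models, there may be no optimal index policy [6], [7], and Whittle's particular index can be arbitrarily bad [8]. Those examples use dynamics other than the age process. Optimization over all non-decreasing indices has been studied for a two-class queue in [9].

With reliable channels, the age problem is closely related to periodic maintenance. Anily, Glass and Hassin studied linear costs [10], including the case of three machines [11]. Hard age limits give the pinwheel problem [12]. Gąsieniec, Smith and Wild listed its minimal feasible instances with up to five tasks [13], and we use their list. Pinwheel scheduling is PSPACE-complete when the number of tasks is part of the input [14]. This does not determine what an index policy can do with a fixed number of sources.

In this work, we measure the loss caused by the index form itself, which we call the *price of indexing*. We are not aware of earlier work on this ratio for age costs. With reliable channels, we show that it is greater than 1 and at most 360 for three and four sources, and infinite for five or more. With one unreliable channel among three, we show that all index policies can have infinite cost when the optimum is finite. The lower bounds apply to every choice of indices, so no modification of Whittle's formula avoids them.

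Section II gives the model and Section III defines the price of indexing. Sections IV and V treat reliable and unreliable channels. Section VI applies the results to remote monitoring. Proofs are in the Appendix.

## II. Model

We use the model of [1]. In each time-slot, the scheduler serves one of $N$ sources. A transmission from source $i$ succeeds with probability $p_i>0$, independently of the past. Ages start at $A_i(1)=1$ and evolve as

$$
A_i(t+1)=\begin{cases}1,&\text{if $i$ is served successfully in slot $t$},\\ A_i(t)+1,&\text{otherwise.}\end{cases}
$$

Each source has a non-decreasing cost function $f_i:\mathbb Z^+\to[0,\infty)$. The cost of a causal policy $\pi$ is

$$
C(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\Big[\sum_{t=1}^T\sum_{i=1}^N f_i(A_i(t))\Big],
$$

and $C^*=\inf_\pi C(\pi)$. Channel $i$ is *reliable* if $p_i=1$. A *gap* of a source is the interval between two consecutive services of it. Its length is the difference between the two service times.

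## III. Index Policies

> **Definition (Index Policies).** An index policy is given by non-decreasing functions $F_i:\mathbb Z^+\to\mathbb R$. It serves a source maximizing $F_i(A_i(t))$, with ties broken by a fixed order of the sources.

Some restriction on ties is needed, since otherwise constant indices would represent every policy. The functions $F_i$ may depend on all the costs and reliabilities.

We say that $(i,a)$ *outranks* $(j,b)$ if source $i$ at age $a$ is preferred to source $j$ at age $b$. This comparison ignores all other ages. Every index policy therefore has the following property.

**(P)** If $i$ is served in some slot with $(A_i,A_j)=(a,b)$, then $j$ is never served in a slot with $(A_i,A_j)=(a,b)$.

> **Definition (Price of Indexing).** Let $C^{\rm ind}$ be the infimum of $C(\pi)$ over index policies. The price $\rho_N$ is the least $\rho$ such that $C^{\rm ind}\le\rho\, C^*$ for all systems with $N$ sources and reliable channels. If there is no such $\rho$, then $\rho_N=\infty$.

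The freedom to tune indices matters. Take reliable channels and

$$f_1(a)=a,\qquad f_2(a)=M\mathbf 1_{\{a>3\}},\qquad f_3(a)=M\mathbf 1_{\{a>4\}}.$$

Serving the oldest source is an index policy with cost 2. The Whittle index $a f_i(a+1)-\sum_{j\le a}f_i(j)$ of [1] is always positive for source 1. It is zero for sources 2 and 3 until ages 3 and 4. These numbers are coprime, so one of the two limits is exceeded in every 13 consecutive slots. Whittle's policy thus costs at least $M/13$.

## IV. Reliable Channels

We have $\rho_2=1$ by [1, Theorem 3]. Our first result shows that exact optimality ends there, even for weighted AoI.

> **Theorem 1.** Let the channels be reliable and $(f_1,f_2,f_3)(a)=(30a,10a,a)$, with zero cost for any further sources. Then $C^*=625/9<C^{\rm ind}$.

*Proof:* See Appendix B.

An optimal cycle is $3\,1\,2\,1\,2\,1\,1\,2\,1$. It serves source 2 at ages $(1,2,4)$ and source 1 at ages $(1,2,6)$, contrary to (P). Every optimal cycle has such a conflict.

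Consequently, Theorems 4 and 5 and Corollary 1 of [1] fail for three sources. The proof of Theorem 4 there makes two exchanges between a pair of states. The second exchange needs the ages of the uninvolved sources to be ordered in the direction opposite to the one assumed. This difficulty does not arise with two sources.

Although exact optimality is lost, a constant-factor guarantee holds for up to four sources.

> **Theorem 2.** For reliable channels, $N\le4$ and arbitrary non-negative, non-decreasing costs, $C^{\rm ind}\le360\,C^*$.

*Proof:* See Appendix C.

We have not optimized the constant. Since costs may jump by any amount, the index policy must avoid all the ages that an optimal schedule avoids. It must also visit rarely the ages that an optimal schedule visits rarely. The proof gives a short list of policy families that together achieve this from any initial state.

With five sources, even the first of these requirements cannot be met.

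> **Theorem 3.** Let the channels be reliable, $N\ge5$, and $(d_1,\dots,d_5)=(3,4,6,10,16)$. Some periodic schedule keeps $A_i(t)\le d_i$ for all $i\le5$ and all $t$. Under every index policy, any 60 consecutive slots after the first contain a slot in which $A_i(t)>d_i$ for some $i\le5$.

*Proof:* See Appendix D.

These limits and a schedule meeting them appear in [13, Table 1]. We show that the schedule is forced and violates (P). The argument also covers indices that are not monotone.

The costs $f_i(a)=\mathbf 1_{\{a>d_i\}}$ for $i\le5$, with zero cost for any other sources, give $C^*=0$ and $C^{\rm ind}\ge1/60$. We obtain the following classification.

> **Corollary 1.** For reliable channels, $\rho_N=1$ for $N\le2$, $\;1<\rho_N\le360$ for $N=3,4$, and $\rho_N=\infty$ for $N\ge5$.

### A. Costs of Moderate Growth

A large loss requires rapidly growing costs. This follows from the classical rounding of periods to powers of two [10], [12], which an index policy can implement.

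> **Proposition 1.** Let the channels be reliable and $f_i(2a)\le\kappa f_i(a)$ for all $i$ and $a$, where $\kappa\ge1$. Then $C^{\rm ind}\le\kappa\, C^*$ for every $N$.

*Proof:* See Appendix E.

For costs $w_ia^k$, the ratio $C^{\rm ind}/C^*$ is therefore at most $2^k$. Theorem 3 with $f_i(a)=(a/d_i)^k$ gives a ratio of at least $(17/16)^k/300$. For $N\ge5$, the worst-case loss is thus exponential in the degree.

## V. Unreliable Channels

For unreliable channels, [1] imposes the *bounded cost* condition

$$\sum_{a\ge1}f_i(a)(1-p_i)^a<\infty .$$

That paper also shows that stationary randomized policies can all have infinite cost when the optimum is finite, which is one of its reasons for turning to indices. Index policies can fail in the same way.

> **Theorem 4.** Let $N=3$, $p_1=p_2=1$ and $p_3\in(0,1)$. There are positive, finite-valued, non-decreasing costs satisfying the bounded cost condition such that $C^*<\infty$ and every index policy has infinite cost.

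*Proof:* See Appendix F.

Suppose that sources 1 and 2 have age limits $d$ and $d+1$, while source 3 suffers a long run of failures. A good schedule serves source 1 one slot early only when the two limits would otherwise collide. An index policy compares source 1 with source 3 without looking at source 2, so it cannot time these early services. It loses a positive fraction of the attempts available to source 3. The probability of a long outage is then exponentially larger, and we choose costs that expose this loss for every $d\ge5$.

## VI. Applications

### A. Monitoring LTI Systems

Consider a scalar system $x(t+1)=Gx(t)+w(t)$ with i.i.d. zero-mean Gaussian noise of variance $\Sigma$. By [1, Theorem 9], its mean squared error at age $a$ is $\Sigma\sum_{k<a}G^{2k}$. Unbounded ratios occur within this family of costs.

> **Theorem 5.** Over scalar LTI systems with arbitrary poles and noise variances and with $C^*<\infty$, the ratio $C^{\rm ind}/C^*$ is unbounded in each of the following settings:
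>
> (a) five systems with reliable channels;
>
> (b) three systems with $p_1=p_2=1$ and any fixed $p_3\in(0,1)$.
>
> In (b), one may also take $p_1=p_2<1$, sufficiently close to 1 depending on the desired ratio.

*Proof:* See Appendix G.

The examples use poles that grow with the desired ratio. By Theorem 2, no choice of poles gives a ratio above 360 for four systems with reliable channels.

### B. Monitoring Markov Chains

For a symmetric two-state chain $X_t$ with flip probability $q$, [1, Theorem 10] gives two age costs. They are the conditional entropy $H(X_a\mid X_0)$ and $\frac12\big(1-(1-2q)^{2a}\big)$. Both satisfy $f(2a)\le2f(a)$. For the first this follows from the chain rule, and for the second from factoring a difference of squares. With reliable channels, Proposition 1 gives a ratio of at most 2 for any number of chains.

## VII. Conclusion

For general age costs and reliable channels, tuned index policies guarantee a constant factor exactly when there are at most four sources. With one unreliable channel among three, they do not even guarantee a finite cost whenever one is achievable.

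The exact values of $\rho_3$ and $\rho_4$ remain open, and we expect them to be far below 360. We also do not know whether the ratio is bounded when $N$ and all success probabilities are fixed, with every $p_i<1$.

## Appendix

### A. Stationary Limits

Let the channels be reliable, and fix a policy $\pi$ of finite cost. Extend its action sequence arbitrarily to the left and shift it by a uniformly random time in $\{1,\dots,T\}$. By compactness of $\{1,\dots,N\}^{\mathbb Z}$, these laws converge along a subsequence to the law of a stationary sequence $\sigma$. Define

$$r_i=\mathbb P(\sigma_0=i),\qquad \tau_i(a)=\mathbb P(i\notin\{\sigma_1,\dots,\sigma_a\}),$$

$$C_i=f_i(1)+\sum_{a\ge1}\big(f_i(a+1)-f_i(a)\big)\tau_i(a),\qquad C=\sum_iC_i .$$

The number $\tau_i(a)$ is the limiting frequency of $A_i>a$, so Fatou's lemma gives $C\le C(\pi)$. We use two further facts.

**(F1)** $C_i\ge\tau_i(a)f_i(a+1)$, because $\tau_i$ is non-increasing.

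**(F2)** The average of $f_i(1),\dots,f_i(g)$ is at most $C_i$ whenever $g\le1/r_i$. Indeed, a union bound gives $\tau_i(a)\ge(1-ar_i)^+\ge(1-a/g)^+$. Hence source $i$ costs at most $C_i$ under any schedule in which its gaps are eventually at most $1/r_i$. If $r_i=0$, then $C_i=\sup f_i$ and this holds for every schedule.

### B. Proof of Theorem 1

The cycle $312121121$ costs $(390+190+45)/9=625/9$.

Consider any stationary $\sigma$ with $C<\infty$. For $i\le3$, let $\nu_i(g)$ be the probability that a gap of source $i$ with length $g$ starts at slot 0. Finiteness of $C$ excludes infinite gaps, so

$$\sum_g\nu_i(g)=r_i,\qquad\sum_g g\,\nu_i(g)=1,\qquad \tau_i(a)=\sum_g(g-a)^+\nu_i(g).$$

The ages in a gap of length $g$ sum to $g(g+1)/2$. Therefore

$$
\begin{aligned}
C_1&=60-30r_1+E_1,&E_1&=15\textstyle\sum_g(g-1)(g-2)\nu_1(g),\\
C_2&=30-30r_2+E_2,&E_2&=5\textstyle\sum_g(g-2)(g-3)\nu_2(g),\\
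C_3&=\tfrac{85}9-40r_3+E_3,&E_3&=\tfrac1{18}\textstyle\sum_g(g-9)(9g-80)\nu_3(g).
\end{aligned}
$$

Comparing terms gives $E_1\ge30\tau_1(2)$, $E_2\ge10\tau_2(3)+10\nu_2(1)$ and $E_3\ge0$.

Let $z=\mathbb P(\sigma_{-1}\sigma_0\sigma_1=131)$. Then $z\le\tau_2(3)$ and $r_3\le z+2\tau_1(2)$. Adding the three identities, we get

$$
C-\tfrac{625}9\ge30(1-r_1-r_2-r_3)+10\tau_1(2)+10\big(\tau_2(3)-z\big)+10\nu_2(1)+E_3 .
$$

All terms on the right are non-negative, so $C^*=625/9$.

If $C=625/9$, all these terms vanish. Then only sources 1, 2 and 3 occur, every 3 is flanked by 1s, and any three consecutive slots without a 2 read $131$. So every 3 is the center of $21312$. Moreover, all gaps of source 3 have length 9, and $22$ does not occur.

Between services of source 3 at times 0 and 9, source 2 is therefore served at times 2 and 7. The interval between these two services splits into one gap of length 2 and one of length 3. Thus both words $212$ and $211$ occur.

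After the word $21$, we have $(A_1,A_2)=(1,2)$. By (P), each index policy avoids one of these two words. Suppose that a sequence of index policies has costs tending to $625/9$. Pass to a subsequence that avoids the same word and whose stationary limits converge weakly. The limit avoids that word and has $C\le625/9$ by Fatou's lemma. This is a contradiction. ∎

### C. Proof of Theorem 2

Subtracting $f_i(1)$ from $f_i$ lowers the cost of every policy by the same non-negative constant. It therefore suffices to treat $f_i(1)=0$. Fix a policy of finite cost and its stationary limit. We construct an index policy of cost at most $360C$.

*1) Ages that cannot be avoided.*

**Lemma 1.** Let different letters denote different sources. Then

- (a) $r_l\le\tau_i(1)$;
- (b) $r_l\le2\tau_i(2)+\tau_j(3)$;
- (c) $r_l\le a\tau_i(a)+b\tau_j(b)+c\tau_k(c)$ for $(a,b,c)=(3,3,5)$ and $(3,4,4)$;
- (d) $r_l\le4\tau_i(2)+2\tau_j(5)+\tau_k(7)$;
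- (e) $r_l\le11\tau_i(3)+12\tau_j(4)+15\tau_k(5)+2\tau_l(7)$.

*Proof:* We apply union bounds to the event $\sigma_0=l$. Part (a) is immediate.

For (b), if $i$ occurs in both $[-1,0]$ and $[0,1]$, then $j$ is absent from $[-1,1]$.

For (c), consider the gaps of $i,j,k$ that contain 0. Their endpoints are distinct, so their total length, possibly infinite, is at least $2(1+2+3)=12$. Since $a+b+c=11$, one gap exceeds its bound. If the gap of $i$ exceeds $a$, then $i$ is absent from one of the $a$ windows of $a$ slots containing 0. The same holds for $j$ and $k$.

For (d), suppose that $i$ occurs in each of $[-3,-2]$, $[-1,0]$, $[0,1]$ and $[2,3]$. Suppose also that $j$ occurs in both $[-3,1]$ and $[-1,3]$. Then $\sigma_{\pm1}=i$, and each outer pair of slots consists of $i$ and $j$. So $k$ is absent from $[-3,3]$.

For (e), call a service of $l$ *good* if the gaps of $i,j,k$ containing it have lengths at most $3,4,5$, and *bad* otherwise. As in (c), bad services have frequency

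$$\theta\le3\tau_i(3)+4\tau_j(4)+5\tau_k(5).$$

At a good service in slot 0, the six endpoints are exactly $\pm1,\pm2,\pm3$, and the lengths are exactly $3,4,5$. Thus $[-3,3]$ reads $j\,k\,i\,l\,j\,i\,k$ or its reverse $k\,i\,j\,l\,i\,k\,j$.

Take the first pattern and suppose that $\sigma_{-4}=i$. A service of $l$ at $-5$, $-6$ or $-7$ would be followed by $(i,j,k)$, $(*,i,j)$ or $(*,*,i)$, respectively. None of these can follow a good service. So for every good service with the first pattern, either $[-4,-2]$ misses $i$, or $[-7,-1]$ misses $l$, or the preceding service of $l$ is bad. The reversed pattern is symmetric. Hence $r_l\le\theta+2\big(\tau_i(3)+\tau_l(7)+\theta\big)$, which gives (e). ∎

Define $e_i(L)=\sup\{a:f_i(a)\le L\}$, which may be infinite. Take any inequality of Lemma 1 with $r_l>0$. Write its terms as multiples of $\tau_i(a_i)$, with largest coefficient $c$. By (F1), $C\ge(r_l/c)\min_i f_i(a_i+1)$. Therefore

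$$
L\ge cC/r_l\quad\Longrightarrow\quad e_i(L)>a_i\ \text{ for some source $i$ on its right-hand side.}\tag{1}
$$

*2) The policies.* We describe a policy by a list of entries $S_a$, where $S$ is a set of sources. An entry *fires* if some source in $S$ has age at least $a$. The first entry that fires serves the oldest source in its set.

This is an index policy. Let $k_i(x)$ be the position of the first entry $S_a$ with $i\in S$ and $a\le x$. If there is none, let it be one more than the length of the list. Then take $F_i(x)=-k_i(x)-1/(x+1)$.

| Row | List | Allowed $H$ | Base | Bound |
|---|---|---|---|---|
| 1 | $\{1\}_2\,\{2\}_4\,\{4\}_H\,\{3\}_1$ | $8,12,16,\dots$ | (2,4,4) | (2,4,8) |
| 2 | $\{1\}_2\,\{4\}_H\,\{2,3\}_1$ | $6,8,10,\dots$ | (2,4,4) | (2,6,6) |
| 3 | $\{4\}_H\,\{1,2,3\}_1$ | $4,5,6,\dots$ | (3,3,3) | (4,4,4) |
| 4 | $\{1\}_3\,\{2\}_3\,\{4\}_H\,\{3\}_1$ | $6,9,12,\dots$ | (3,3,3) | (3,3,6) |
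| 5 | $\{2,3\}_4\,\{4\}_H\,\{1\}_2\,\{2,3\}_1$ | $8,12,16,\dots$ | (2,4,4) | (4,4,4) |
| 6 | $\{1\}_3\,\{2\}_4\,\{3\}_5\,\{4\}_H\,\{1\}_2\,\{2,3\}_1$ | $8,12,16,\dots$ | (2,4,4) | (3,4,5) |
| 7 | $\{1\}_3\,\{2\}_4\,\{4\}_H\,\{3\}_3\,\{1\}_2\,\{2\}_1$ | $8,11,14,\dots$ | (3,3,3) | (3,4,5) |

Inequalities between vectors are coordinatewise.

**Lemma 2.** For every row and every initial state, the following eventually hold.

- Source 4 is served exactly every $H$ slots.
- $(A_1,A_2,A_3)$ is at most the bound.
- For each service of source 4, at most four pairs (source, slot) have an age above the base.

If $\{4\}_H$ is deleted, then $(A_1,A_2,A_3)$ is eventually at most the base.

*Proof:* In row 1, sources 1 and 2 settle into periods 2 and 4. In row 4, both settle into period 3. In both rows, source 4 takes some of the remaining slots, never two in succession, and source 3 takes the rest.

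In row 2, source 1 takes alternate slots, and source 4 is inserted into a round robin of sources 2 and 3 on the other slots. In row 3, it is inserted into a round robin of sources 1, 2 and 3. In both rows, each gap in the round robin contains at most one insertion. The claims for rows 1–4 follow.

For rows 5–7, write the state as $(A_1,A_2,A_3)$. Without source 4, rows 5 and 6 have the cycle

$$(2,1,3)\to(1,2,4)\to(2,3,1)\to(1,4,2)\to(2,1,3),$$

and row 7 has the cycle

$$(2,1,3)\to(3,2,1)\to(1,3,2)\to(2,1,3).$$

We claim that from any state with $A_1\ge2$, seven slots without source 4 lead to this cycle. A state with $A_1=1$ is always followed by one with $A_1=2$.

Source 1 is served within three slots in row 5, and within two slots in rows 6 and 7. The next slot goes to source 2 or 3. The state is then $(2,1,w)$ or $(2,w,1)$ with $w\ge3$.

- In rows 5 and 6, these states are on the cycle if $w=3$. Otherwise the actions $312$ or $213$, respectively, lead to it. The only exception is $(2,1,4)$ in row 6, where the actions $13$ do so.
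- In row 7, the cycle is reached from $(2,1,w)$ by the action $3$, and from $(2,3,1)$ by $12$. From $(2,w,1)$ with $w\ge4$, it is reached by $21312$. This last case occurs only if source 1 was served in the first slot.

This proves the claim. Since $H\ge8$, every service of source 4 after its first takes place at a state of the cycle. The next table lists all states of the cycle at which it can be served, with the actions that follow.

| Row | State | Actions | Resulting state |
|---|---|---|---|
| 5 | (2,1,3) | 4312 | (2,1,3) |
| 5 | (2,3,1) | 4213 | (2,3,1) |
| 6 | (2,3,1) | 41213121 | (1,2,4) |
| 6 | (1,2,4) | 4312 | (2,1,3) |
| 6 | (2,1,3) | 41321312 | (2,1,3) |
| 7 | (2,1,3) | 41321312 | (2,1,3) |
| 7 | (1,3,2) | 42131231 | (1,3,2) |

In each line, $H$ minus the length of the word is a non-negative multiple of the cycle length. So the next service of source 4 comes after exactly $H$ slots, at the resulting state. The first two lines for row 6 are therefore transient. The other lines respect the bounds. They exceed the base 2, 3 and 4 times in rows 5, 6 and 7, respectively. ∎

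*3) Choosing a policy.* Order the sources so that $r_1\ge r_2\ge r_3\ge r_4$. If $N<4$, give the missing sources rate zero and omit them from the lists. If the rate that defines $H$ below is zero, delete the entry containing $H$ and treat $e$ as infinite. The cost terms involving $H$ then vanish.

**Case 1: $r_2\le1/16$.** Let $H=\lfloor1/r_2\rfloor-7\ge1/(2r_2)$, and use $\{1\}_2\,\{2,3,4\}_H\,\{1\}_1$.

The first entry fires at most once in any two consecutive slots. Once one of the other sources reaches age $H$, at most two of them can precede it. Their gaps thus lie in $[H,H+5]$, so by (F2) they cost at most $C$ in total.

Source 1 has age 2 only after a service of another source, and $f_1(2)\le C/r_2$ by Lemma 1(a) and (F1). The total cost is at most $C+3f_1(2)/H\le7C$.

**Case 2: $r_2>1/16\ge r_3$.** Lemma 1(a) and (F1) give $f_1(2),f_2(2)\le16C$. Let $e=e(2C/r_3)$. By (1) with parts (a) and (b), either $(e_1,e_2)\ge(3,3)$ or, after possibly swapping sources 1 and 2, $(e_1,e_2)\ge(2,4)$. Let $H=\lfloor1/r_3\rfloor-7\ge1/(2r_3)$, and use, respectively,

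$$\{1,2\}_3\,\{3,4\}_H\,\{1,2\}_1\qquad\text{or}\qquad\{1\}_2\,\{2\}_4\,\{3,4\}_H\,\{2\}_1 .$$

Eventually $(A_1,A_2)$ is at most $(3,3)$ or $(2,4)$, respectively. Each service of source 3 or 4 causes two pairs (source, slot) with age above 2 among sources 1 and 2.

In at least one of every four slots, no entry before $\{3,4\}_H$ fires. Hence the gaps of sources 3 and 4 lie in $[H,H+7]$, and (F2) applies to them. The total cost is at most

$$C+32C+\frac4H\cdot\frac{2C}{r_3}\le49C .$$

**Case 3: $r_3>1/16$ and $r_4\le1/8$.** For sources 1, 2 and 3, let $b=e(32C)$ and $e=e(5C/r_4)$, so that $e\ge b$.

Apply (1) with parts (a) and (b) among these three sources. After relabeling them, $b\ge(3,3,3)$ or $b\ge(2,4,4)$. By parts (c) and (d) with $l=4$, the vector $e$ is not bounded above by any permutation of $(3,3,5)$, $(3,4,4)$ or $(2,5,7)$.

- If $b\ge(3,3,3)$, sort $e$ in non-decreasing order. It is at least one of $(4,4,4)$, $(3,3,6)$ and $(3,4,5)$.
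- If $b\ge(2,4,4)$, arrange that $e_2\le e_3$. Then $e$ is at least one of $(2,4,8)$, $(2,6,6)$, $(3,4,5)$ and $(4,4,4)$.

So some row has base at most $b$ and bound at most $e$. Use it with the largest allowed $H\le1/r_4$. Then $H>1/r_4-4\ge1/(2r_4)$. By Lemma 2 and (F2), the cost is at most

$$C+96C+\frac4H\cdot\frac{5C}{r_4}\le137C .$$

**Case 4: $r_4>1/8$.** Let $e=e(120C)$, and relabel all four sources so that $e$ is non-decreasing. Now (1) applies to every part of Lemma 1 under every labeling. In particular, $e_1\ge2$.

- If $e_1=2$, parts (b) and (d) give $e\ge(2,4,8,8)$ or $e\ge(2,6,6,6)$.
- If $e_1=3$ and $e_2\ge5$, then $e\ge(3,5,5,5)$.
- If $e_1=3$ and $e_3\ge6$, then $e\ge(3,3,6,6)$.
- If $e_1=3$, $e_2\le4$ and $e_3\le5$, part (c) forces $(e_2,e_3)=(4,5)$. Part (e) then gives $e\ge(3,4,5,8)$.
- If $e_1\ge4$, then $e\ge(4,4,4,4)$.

These are the six minimal four-task instances of [13]. The list $\{1\}_3\,\{2,3,4\}_1$ eventually meets the limits $(3,5,5,5)$. It gives every third slot to source 1 and rotates the others through the remaining slots. The other five vectors are met by rows 1, 2, 4, 6 and 3, each with its smallest allowed $H$.

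Every source then costs at most $120C$ per slot, and one source has age 1 and costs nothing. The total is at most $360C$.

In all four cases, $C^{\rm ind}\le360C\le360\,C(\pi)$. Taking the infimum over $\pi$ completes the proof. ∎

### D. Proof of Theorem 3

The following word, repeated periodically, meets the limits:

$$5\;1\;2\;3\;1\;4\;2\;1\;3\;1\;2\;4\;1\;3\;2\;1.\tag{2}$$

Suppose that an index policy meets the limits in 60 consecutive slots after the first. Shifting back by one slot gives an interval of 60 slots in which every window of $d_i$ slots contains source $i$. Source 5 occurs among positions 13 to 28 of this interval, and again at most 16 slots later. Both services have at least 12 slots of the interval on each side, which covers all windows used below.

Call a slot *free*, written $*$, if it serves neither source 1 nor source 2.

Two adjacent free slots would force $1\,{*}\,{*}\,1$, which misses source 2. So consecutive free slots are at distance at least 2. Two free slots at distance 2 force the pattern

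$$1\;2\;{*}\;1\;{*}\;2\;1 .\tag{3}$$

Consider the sequence of distances between consecutive free slots. By (3), it cannot contain $2,2$. It cannot contain $2,3,2$ either, since the two slots in the middle would have to read both $21$ and $12$.

Place one of the two services of source 5 at time 0. The gap of source 3 containing it has length at most 6. This gap cannot also contain source 4, since that would require distances $2,2,2$. So the gap of source 4 containing 0 encloses the gap of source 3, and consists of at least four distances.

These distances sum to at most 10, whereas five distances would sum to at least 12. There are thus exactly four, and they must be $2,3,3,2$. By (3), slots $-7,\dots,7$ read

$$1\;2\;4\;1\;3\;2\;1\;\mathbf 5\;1\;2\;3\;1\;4\;2\;1 .$$

Now let the two services be at times 0 and $T$, where $8\le T\le16$. Both have this neighborhood.

- Source 3 is served at $T-3$ and not in $[4,7]$, so $T\ge11$.
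- Source 4 is served at $T-5$ and not in $[6,7]$, so $T\ge13$.
- The services of source 3 at times 3 and $T-3$ are now more than 6 apart. Another must lie in $[8,T-8]$, so $T=16$.

Thus slots 0 to 15 read (2). In slot 1 we have $(A_1,A_4)=(2,6)$, and source 1 is served. In slot 11 we again have $(A_1,A_4)=(2,6)$, and source 4 is served. This contradicts (P). ∎

### E. Proof of Proposition 1

Take the stationary limit of any policy of finite cost. Let $r_1\ge\dots\ge r_n$ be its positive rates. Let $P_i$ be the least power of two that is at least $1/r_i$, so that $\sum_i1/P_i\le1$. Use the list

$$\{1\}_{P_1}\cdots\{n-1\}_{P_{n-1}}\,\{n\}_1 .$$

By induction, the slots left by sources $1,\dots,i-1$ eventually form a nonempty $P_i$-periodic set. So each source $i<n$ settles into period $P_i$, and source $n$ has gaps at most $P_n$.

If $P_i=1$, source $i$ costs $f_i(1)\le C_i$. Otherwise its cost is at most

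$$\frac1{P_i}\sum_{a\le P_i}f_i(a)\le\frac2{P_i}\sum_{a\le P_i/2}f_i(2a)\le\kappa C_i,$$

where we used (F2) and $P_i/2<1/r_i$. Each source of rate zero costs at most $C_i$. Summing over the sources proves the claim. ∎

### F. Proof of Theorem 4

Let $q=1-p_3$. For $d\ge5$, define

$$\alpha_d=1-\frac1d-\frac1{d+1}-\frac1{d(d^2-1)},\qquad \beta_d=1-\frac1d-\frac1{d+1}-\frac1{3(d+1)^2}.$$

Then $0<\beta_d<\alpha_d<1$.

*1) A bound for all index policies.*

**Lemma 3.** Fix an index policy for three sources, any $p_1,p_2$, and integers $d\ge5$ and $L\ge1$. From any state, with probability at least

$$(p_1p_2)^L\,q^{\beta_dL+2d^2},$$

the current slot or one of the next $L$ slots has $A_1>d$, $A_2>d+1$ or $A_3>L$.

*Proof:* Follow the trajectory on which sources 1 and 2 always succeed and source 3 always fails. Let $\ell\le L$ be the number of slots before one of the three inequalities first holds. It suffices to show that source 3 is served at most $\beta_d\ell+2d^2$ times in these slots.

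Since $A_3$ increases, these slots split into three consecutive phases, some possibly empty:

1. $(1,d-1)$ outranks $(3,A_3)$.
2. $(2,d)$ outranks $(3,A_3)$, but $(1,d-1)$ does not.
3. Neither pair outranks $(3,A_3)$.

In phase 3, sources 1 and 2 can be served only at ages $d$ and $d+1$. Their ages advance cyclically modulo these coprime numbers. Within $d(d+1)$ slots they reach $(d,d+1)$ together, after which a limit is exceeded. So phase 3 has at most $d(d+1)$ slots.

Put $d_1=d$ and $d_2=d+1$. Call a gap of source $i$ *full* if its length is $d_i$, and *short* otherwise.

In phase 1, source 2 is served just before the end of each full gap of source 1. This is because source 1 is passed over in that slot at age $d-1$, where it outranks source 3. Two consecutive full gaps of source 1 thus give two services of source 2 at distance $d$. Hence source 2 has a short gap.

Likewise, in phase 2, two consecutive full gaps of source 2 give two services of source 1 at distance $d+1$. This is not a multiple of $d$, so source 1 has a short gap between them.

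Let phase 1 or phase 2 have $m$ slots. It contains at least $m/(3(d+1))-1$ disjoint windows of $3(d+1)$ slots, each followed by another slot of the phase. Each window contains at least three services of each of sources 1 and 2, and hence a short gap.

Suppose that source $i$ has $n_i$ services and $s_i$ short gaps within the phase. Then $m\le(n_i+1)d_i-s_i$. The number of services of source 3 is therefore

$$m-n_1-n_2\le m\Big(1-\frac1d-\frac1{d+1}\Big)+2-\frac{s_1+s_2}{d+1}\le\beta_dm+3 .$$

Summing over the phases gives at most $\beta_d\ell+6+d(d+1)\le\beta_d\ell+2d^2$. ∎

*2) A better schedule.* A *block of type $d$* has slots $0,\dots,d^2-2$. It serves source 2 at the multiples of $d+1$, source 1 at $1,d,2d,\dots,(d-1)d$, and source 3 otherwise. There is no conflict, since $jd\equiv-j\pmod{d+1}$.

In any concatenation of blocks, consider the gaps that start in a block of type $d$. Those of source 2 have length $d+1$. Those of source 1 have length $d$, except for the first, which has length $d-1$.

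Take $\ell$ consecutive slots lying in blocks of types at least $d$. They contain at most $\ell/(d+1)+1$ services of source 2 and at most $\ell/d+\ell/(d(d^2-1))+1$ services of source 1. Hence

$$\text{source 3 is served at least }\alpha_d\ell-2\text{ times in these slots.}\tag{4}$$

*3) The costs.* Put $L_4=0$ and $M_4=1$. For $d=5,6,\dots$ in turn, choose an integer $L_d>L_{d-1}+d^2$ and set

$$M_d=q^{-(\alpha_d+\beta_d)L_d/2},\qquad \varepsilon_d=q^{\alpha_d(L_d-L_{d-1}-d^2)-2}.$$

Since $\beta_d<\alpha_d$, we can take $L_d$ so large that

$$M_d\ge M_{d-1},\qquad (d+1)^2M_d\,\varepsilon_d\le2^{-d},\qquad \frac{M_d\,q^{\beta_dL_d+2d^2}}{L_d+1}\ge d.\tag{5}$$

Let $f_1(a)$, $f_2(a)$ and $f_3(a)$ equal $M_d$ for the largest $d\ge5$ with $a>d$, $a>d+1$ and $a>L_d$, respectively. If there is no such $d$, let the value be 1.

These costs are positive, finite-valued and non-decreasing. The bounded cost condition is trivial for sources 1 and 2. It holds for source 3 because $\sum_dM_dq^{L_d}\le\sum_dM_d\varepsilon_d<\infty$.

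*4) Every index policy has infinite cost.* Apply Lemma 3 with $L=L_d$. Any $L_d+1$ consecutive slots have expected total cost at least $M_dq^{\beta_dL_d+2d^2}$. By (5), the average cost is at least $d$. This holds for every $d\ge5$.

*5) The optimal cost is finite.* Play complete blocks one after another. At the start of each block, choose the type $d$ for which $L_{d-1}<A_3\le L_d$.

If $A_3(t)>L_d$, then source 3 had no success in the previous $L_d$ slots. A block of type less than $d$ is shorter than $d^2$ and starts with $A_3\le L_{d-1}$. So the last $L_d-L_{d-1}-d^2$ of these slots lie in blocks of types at least $d$. By (4),

$$\mathbb P(A_3(t)>L_d)\le\varepsilon_d\qquad\text{for all }t .$$

Source 3 thus has average cost at most $1+\sum_dM_d\varepsilon_d$.

For sources 1 and 2, charge the cost of each gap to the first slot of the block in which the gap starts. A block of type $d+1$ is charged at most $2(d+1)^2M_d$. For $d\ge5$, such a block starts in a given slot with probability at most $\varepsilon_d$. The total average cost is therefore at most

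$$51+3\sum_{d\ge5}(d+1)^2M_d\,\varepsilon_d<\infty .\qquad∎$$

### G. Proof of Theorem 5

For $\gamma=G^2>1$, a suitable noise variance gives the age cost

$$\varphi_{\gamma,d}(a)=\frac{\gamma^a-1}{\gamma^d-1}.$$

It equals 1 at $a=d$, and the ratio of successive values lies in $[\gamma,\gamma+1]$.

For (a), take $f_i=\varphi_{\gamma,d_i}$ with the limits of Theorem 3. Then $C^*\le5$ and $C^{\rm ind}\ge\gamma/60$. Let $\gamma\to\infty$.

For (b), let $q=1-p_3$ and fix $g$ with $q^{-\beta_5}<g<q^{-\alpha_5}$. Given $L$, set $\gamma=g^L$ and

$$f_1=\varphi_{\gamma,5},\qquad f_2=\varphi_{\gamma,6},\qquad f_3=\varphi_{g,1}.$$

Let $p_1=p_2=1-\epsilon$, where $0\le\epsilon\le\min\{1/(4L),\,(\gamma+1)^{-6}/2\}$.

First consider the policy that repeats the block of type 5. By (4), $\mathbb P(A_3>a)\le q^{\alpha_5a-2}$. Since $gq^{\alpha_5}<1$, the cost of source 3 is bounded independently of $L$. Also, $\mathbb P(A_1>5k)$ and $\mathbb P(A_2>6k)$ are at most $\epsilon^k$. So sources 1 and 2 each cost at most $\sum_{k\ge0}\epsilon^k(\gamma+1)^{6k}\le2$. Hence $C^*$ is bounded independently of $L$.

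Any state with $A_1>5$, $A_2>6$ or $A_3>L$ costs at least $g^L$. Since $(p_1p_2)^L\ge1/2$, Lemma 3 with $d=5$ gives

$$C^{\rm ind}\ge\frac{q^{50}\,(g\,q^{\beta_5})^L}{2(L+1)} .$$

This tends to infinity with $L$. ∎
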